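# SHARP DETECTION BOUNDARY FOR HIGH DIMENSIONAL COVARIANCE TESTING UNDER LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

This paper asks how far the dependence among $p$ non-Gaussian variables may reach before sparse covariances become harder to detect than for Gaussian data. For variables that are mixing at range $p^b$ in an unknown order, the minimax detection boundary is derived for every $b\in[0,1]$. It equals the Gaussian boundary at all sparsity levels if and only if $b\le 3-2\sqrt2$. When $b>1/2$, dependence also extends the sparse regime to alternatives with far more than $p$ signals. The boundary is attained by one test that knows neither the range nor the sparsity, and whose size vanishes without any condition on the dependence.

*Keywords and phrases:* Covariance matrix, Detection boundary, Minimax, Mixing range, U-statistic.

## 1. Introduction

Tests for a high dimensional covariance matrix are usually based on a sum of squares (Chen et al., 2010) or on a maximum (Cai and Jiang, 2011). For $n$ Gaussian observations, Cai and Ma (2013) showed that the minimax separation rate from the identity is $(p/n)^{1/2}$ in the Frobenius norm.

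Chen, Qiu and Zhang (2023), hereafter CQZ, obtained sharp constants for sparse alternatives. Suppose that $q^{1-\beta}$ of the $q=p(p-1)/2$ correlations have size $\{2r\log(q)/n\}^{1/2}$. They proved that detection is impossible when $r$ is below the boundary $\mathrm{DB}(\beta)$ of Ingster (1997) and Donoho and Jin (2004). For $n\asymp p^\xi$, their thresholding test attains this boundary when $\beta>5/8-\xi/16$ for Gaussian data. For sub-Gaussian data it does so when $\beta>3/4-\xi/8$, provided the variables are exponentially mixing in some unknown order.

Uncorrelated non-Gaussian variables can be strongly dependent, so mixing is a real restriction even under the null hypothesis. How much of it does the problem itself require?

For sparse means, any polynomial range of dependence is costly in the worst case, because each variable can simply be repeated. Hall and Jin (2008) analyzed this kind of loss for higher criticism, and Kotekal and Gao (2021) found minimax rates under equicorrelated Gaussian noise. In covariance testing the null hypothesis forbids repetition, and the answer turns out to be different. There are three main findings.

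1. For mixing range $p^b$, the minimax detection boundary is the explicit function $\mathrm{DB}(\beta,b)$ in (2.2) (Theorems 1–3).
2. Dependence has no cost up to an explicit exponent $b_*(\beta)$, whose minimum over $\beta$ is $3-2\sqrt2$ (Corollary 1).
3. The optimal test is adaptive, is valid under arbitrary dependence, and needs no bound on the number of signals in a row. The case $b=0$ covers the sparsity ranges left open by CQZ.

The test combines several known devices. Unbiased U-statistics for powers of covariances were used at fixed orders by He et al. (2021), and U-statistics of growing order are studied in the preprint arXiv:2612.46431. Products of mean-one factors are standard in testing by betting (Waudby-Smith and Ramdas, 2024). Averaged likelihood ratios for sparse mixtures were proposed by Walther (2013). We add two steps. The sample covariances are split into two families by their estimated dependence, and the low-order terms of each product are deleted. The lower bound applies the usual truncated second moment method to a classical construction of three-wise independent signs (see Alon et al., 1986).

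Section 2 gives the model and the lower boundary. Section 3 constructs the test, and Section 4 analyzes its power. All proofs are in the Appendix.

## 2. Hypotheses and the minimax boundary

### 2.1. Dependence range and signals

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X\sim P$ in $\mathbb R^p$, with unknown mean and covariance $\boldsymbol\Sigma=(\sigma_{ij})$. Put $Y_j=X_j-\mathrm EX_j$ and $L=\log q$. For a pair $e=\{i,j\}$ of distinct indices, write $\sigma_e=\sigma_{ij}$ and $\theta_e=\mathrm{Var}(Y_iY_j)$. We test
$$H_0:\sigma_e=0\text{ for all }e\qquad\text{vs.}\qquad H_a:\sigma_e\ne0\text{ for some }e .$$

Fix $C_0\ge3$. Let $\mathcal P$ be the class of laws with $\mathrm E\exp(Y_j^2/C_0)\le2$ and $\theta_e\ge1/C_0$ for all $j$ and $e$. Let $\mathcal P_0$ consist of the laws in $\mathcal P$ that satisfy $H_0$.

A law has *range* $\ell$ if, after some permutation of the variables,
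$$|P(A\cap B)-P(A)P(B)|\le L^{-3}\tag{2.1}$$
for all $k$, all $A\in\sigma(X_j:j\le k)$ and all $B\in\sigma(X_j:j\ge k+\ell)$. The following assumptions hold throughout.

**Assumption 1.** $p\to\infty$ and $\log p=o(n^{1/5})$.

**Assumption 2.** The integer $\ell$ satisfies $2\le\ell\le p$ and $\log\ell/\log p\to b\in[0,1]$.

Assumption 1 covers both growth regimes of CQZ. Exponential or polynomial mixing at a fixed rate gives $b=0$, while $\ell=p$ imposes no restriction.

For $\beta\in(0,1)$ and $r>0$, put $m=\lfloor q^{1-\beta}\rfloor$. The alternative class is
$$\mathcal U(\beta,r,\ell)=\{P\in\mathcal P:\ P\text{ has range }\ell,\text{ and }n\sigma_e^2/\theta_e\ge2rL\text{ for at least }m\text{ pairs}\}.$$
The remaining covariances are unrestricted.

### 2.2. The lower boundary

For $x>0$, define
$$F(x,y)=\begin{cases}x-y,&y\le0,\\ (\sqrt x-\sqrt y)^2,&0<y\le x/4,\\ (x/2-y)_+,&y>x/4.\end{cases}$$
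The Gaussian boundary is $\mathrm{DB}(\beta)=F(1,1-\beta)$. Let
$$\mathrm{DB}(\beta,b)=\max\{\mathrm{DB}(\beta),\,G(\beta,b)\},\qquad G(\beta,b)=F(1/2,\ 1-\beta-b/2).\tag{2.2}$$

**Theorem 1.** *Suppose $0<r<\mathrm{DB}(\beta,b)$ and $m(L/n)^{1/2}=o(p)$. There is a law $P_0\in\mathcal P_0$ of range $\ell$ such that*
$$\inf_{\Phi}\Big\{P_0(\Phi=1)+\sup_{P\in\mathcal U(\beta,r,\ell)}P(\Phi=0)\Big\}\to1,$$
*where the infimum is over all tests $\Phi$ based on the $n$ observations.*

The side condition always holds for $\beta\ge1/2$. If $n\ge p$, it holds whenever $\mathrm{DB}(\beta,b)>0$.

The null law behind $G$ is built as follows. Let $D=2^d$ be the largest power of two not exceeding $\min(m,\ell/2)$, and let $J=\lfloor\ell/D\rfloor\ge2$. Take $V$ uniform on $\mathbb F_2^d$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_J$. A *block* consists of the $JD\le\ell$ variables
$$X_{i,u}=\varepsilon_i(-1)^{u\cdot V},\qquad 1\le i\le J,\quad u\in\mathbb F_2^d.\tag{2.3}$$
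The law $P_0$ has $\lfloor p/\ell\rfloor$ independent blocks, completed by independent signs.

Any three variables are independent under $P_0$. However, each *character*
$$\psi=\varepsilon_i\varepsilon_j(-1)^{w\cdot V},\qquad i<j,\quad w\in\mathbb F_2^d,\tag{2.4}$$
equals $X_{i,u}X_{j,u+w}$ for all $D$ values of $u$. Biasing one character creates $D$ nonzero covariances, which together carry only the information of one.

## 3. Product test

### 3.1. Isolated and linked pairs

Set
$$\omega=\min\{L^{1/4},(n/L^5)^{1/10}\},\quad \eta=(\omega L)^{-1},\quad K=\lceil L^5\rceil,\quad K_0=\lceil L^{9/2}\rceil .$$
Form $K$ main batches and $2K_0$ pilot batches, all disjoint and of size $h=\lfloor n/(K+2K_0)\rfloor$. Then $\omega\to\infty$, $h\to\infty$ and $hK/n\to1$.

Let $S_{te}$ be $\sqrt h$ times the unbiased sample covariance of pair $e$ in main batch $t$. Define $S'_{te}$ likewise for the pilot batches. We estimate $\Gamma_{ef}=\mathrm{Cov}(S_{te},S_{tf})$ by
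$$\hat\Gamma_{ef}=\frac1{2K_0}\sum_{t=1}^{K_0}(S'_{2t,e}-S'_{2t-1,e})(S'_{2t,f}-S'_{2t-1,f}).$$

Call $e$ and $f$ *linked* if $e=f$ or $|\hat\Gamma_{ef}|>\eta$. Let $E_1$ be the family of pairs linked only to themselves, and let $E_2$ contain all other pairs. For $g=1,2$, let $N_g=|E_g|$, and let $D_g$ be the largest number of pairs linked to a member of $E_g$. An empty family is ignored.

### 3.2. Multi-level product statistic

Put $W_{te}=S_{te}/\hat\Gamma_{ee}^{1/2}$ and $Z_e=K^{-1/2}\sum_tW_{te}$, and accept $H_0$ if some $\hat\Gamma_{ee}$ is zero. For a level $a\in(0,1]$, let $\lambda=(2aL/K)^{1/2}$ and
$$\Lambda_e(a)=\frac12\prod_{t=1}^K(1+\lambda W_{te})+\frac12\prod_{t=1}^K(1-\lambda W_{te})=\sum_{k\text{ even}}\lambda^kU_{e,k},$$
where $U_{e,k}=\sum_{t_1<\dots<t_k}W_{t_1e}\cdots W_{t_ke}$.

Given the pilot batches, $\Lambda_e(a)$ has mean exactly one under every null law. Its low-order terms, however, accumulate the small correlations between unlinked pairs. We delete them and set
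$$Q_e(a)=\sum_{k\text{ even},\ k\ge k_0}\lambda^kU_{e,k},\qquad T_g(a)=\sum_{e\in E_g}Q_e(a),\qquad k_0=2\lceil 2L/\log\omega\rceil .$$

Let $R=\exp(L/\sqrt{\log\omega})$. This is $q^{o(1)}$, but it exceeds every power of $L$. Let
$$B_g(a)=\min\{N_g,\ (N_gD_g)^{1/2}q^a\}.$$
The *multi-level product (MP) test* rejects $H_0$ if $\max_e|Z_e|>2\sqrt L$, or if
$$T_g(a)>R^2B_g(a)\quad\text{for some }g\in\{1,2\}\text{ and }a\in\{1/L,2/L,\dots\}\cap(0,1].\tag{3.1}$$

**Theorem 2.** $\displaystyle\sup_{P\in\mathcal P_0}P(\text{the MP test rejects})\to0.$

Theorem 2 assumes no mixing. The tuning sequences are chosen for the asymptotic theory, and no finite sample claim is made for them.

## 4. Power analysis and the tolerable range

Large covariances are found by $\max_e|Z_e|$. When there are none, the variables are nearly orthogonal, and this limits the dependence among their products.

**Proposition 1.** *Suppose $P\in\mathcal P$ has range $\ell$ and $\max_e|\sigma_e|=O\{(L/n)^{1/2}\}$. With probability tending to one, $N_2\le3p\ell$ and $D_2\le\ell L^3$.*

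Locality alone would allow $D_2$ to be of order $\ell^2$. By Proposition 1, the family $E_2$ behaves at worst like $p\approx q^{1/2}$ independent statistics, of which $m/\ell\approx q^{1-\beta-b/2}$ carry a signal. This explains the two arguments of $F$ in $G(\beta,b)$.

**Theorem 3.** *If $r>\mathrm{DB}(\beta,b)$, then*
$$\inf_{P\in\mathcal U(\beta,r,\ell)}P(\text{the MP test rejects})\to1 .$$
*Over the Gaussian laws in $\mathcal U(\beta,r,p)$, the condition $r>\mathrm{DB}(\beta)$ suffices.*

Thus $\mathrm{DB}(\beta,b)$ is the exact minimax boundary for all $\beta\ge1/2$, and for smaller $\beta$ under the side condition of Theorem 1. This answers the question of Section 1.

**Corollary 1.** *For $\beta\in(1/2,1)$, we have $\mathrm{DB}(\beta,b)=\mathrm{DB}(\beta)$ if and only if $b\le b_*(\beta)$, where*
$$b_*(\beta)=\begin{cases}1/2,&1/2<\beta\le5/8,\\ 2\sqrt{2\beta-1}-2(2\beta-1),&5/8<\beta\le3/4,\\ (4-2\sqrt2)\sqrt{1-\beta}-(3-2\sqrt2),&3/4<\beta\le\sqrt2-1/2,\\ (1-2\sqrt{1-\beta})^2,&\sqrt2-1/2<\beta<1.\end{cases}$$
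*In particular, the Gaussian boundary holds at every sparsity level if and only if $b\le3-2\sqrt2\approx0.172$.*

As $b$ grows, the boundary first rises at the interior point $\beta=\sqrt2-1/2\approx0.914$.

A second transition occurs at $b=1/2$. Beyond it, the boundary is positive for all $\beta>3/4-b/2$, which includes values below $1/2$. For $n\ge p$, there are then undetectable alternatives with $\|\boldsymbol\Sigma-\mathbf I_p\|_F$ polynomially larger than the Gaussian rate $(p/n)^{1/2}$.

**Remark.** The effect does not depend on exact ties between products. Multiply the coordinates in the construction of Section 2.2 by independent copies of a positive sub-Gaussian variable with mean $\kappa$ and second moment one. This cannot increase total variation distances, and it multiplies the off-diagonal covariances by $\kappa^2$. So $\kappa^4G(\beta,b)$ remains a lower boundary, while distinct products now have correlation at most $\kappa^4+o(1)$, as Assumption 3 of CQZ requires. Half-normal multipliers give $\kappa^4=4/\pi^2$ and make every three variables exactly $N(\mathbf 0,\mathbf I_3)$ under the null. The exact boundary under a fixed bound on these correlations is not determined here.

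## APPENDIX: PROOFS

Constants $C,c>0$ depend only on $C_0$ and the fixed parameters. All $o(1)$ terms are uniform over laws, pairs and levels. Inequalities are asserted for large $p$, and "whp" means with probability $1-o(1)$.

### A.1. Proof of Theorem 1

First let $r<\mathrm{DB}(\beta)$, so that $\beta>1/2$, and choose $r'\in(r,\mathrm{DB}(\beta))$. Let $\boldsymbol\Sigma$ have unit diagonal, entries $\{4r'\log(p)/n\}^{1/2}$ on a uniformly random matching of $m$ pairs, and zeros elsewhere. CQZ (Theorem 1 and its proof) show that, for $\log p=o(n^{1/3})$, the resulting mixture of $N(\mathbf 0,\boldsymbol\Sigma)^{\otimes n}$ is at total variation distance $o(1)$ from $N(\mathbf 0,\mathbf I_p)^{\otimes n}$. These laws have range 2 and $\theta_e=1+o(1)$, so they lie in $\mathcal U(\beta,r,\ell)$.

Now let $0<r<F(1/2,y)$, where $y=1-\beta-b/2$. Then $y<1/4$. Take $P_0$ from (2.3), and put $\rho=(2rL/n)^{1/2}$ and $M=\lceil m/D\rceil$.

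*The prior.* The total number $N$ of characters (2.4) is of order $p\ell/D$. List them block by block, and take $M$ consecutive runs of length $H=\lfloor N/M\rfloor$. Then
$$M=q^{y_++o(1)},\qquad H=q^{1/2-y+o(1)},$$
and each block meets at most $C(1+m/p)$ runs.

Choose one character uniformly and independently from each run, and call the chosen set $\pi$. Let $A$ denote the sum of the chosen characters in a block. Let $P_\pi$ have density $\prod_{\text{blocks}}(1+\rho A)$ with respect to $P_0$. The side condition gives $\rho\|A\|_\infty=o(1)$, so this is a probability density.

Under $P_\pi$ the blocks remain independent, and the variables remain centered signs. By orthogonality of characters, exactly $MD\ge m$ pairs have covariance $\rho$, and all others have covariance zero. Since $\theta_e=1-\sigma_e^2$, we have $P_\pi\in\mathcal U(\beta,r,\ell)$.

*Truncation.* Fix $y'>y_+$ and put $\tau=2r+2\sqrt{ry'}$. Let $\mathcal E_\pi$ be the event that $\rho\sum_{i\le n}\psi(\mathbf X_i)\le\tau L$ for every $\psi\in\pi$. Hoeffding's inequality gives $P_\pi(\mathcal E_\pi^c)\le Mq^{-y'}\to0$.

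Let $\mathcal L_\pi$ be the likelihood ratio of the sample, and let $\tilde{\mathcal L}$ be the prior average of $\mathcal L_\pi\mathbb I(\mathcal E_\pi)$. Then $\mathrm E_0\tilde{\mathcal L}\to1$. The mixture therefore approaches $P_0^{\otimes n}$ in total variation if $\mathrm E_0\tilde{\mathcal L}^2\le1+o(1)$.

*Second moment.* Take two sets $\pi,\pi'$. In a given block, let $A$ and $A'$ be their sums, and let $A''$ be the sum of their $k$ common characters. Each of $AA'$, $AA''$, $A'A''$ and $(A'')^2$ has null mean $k$. Also $\mathrm E_0(AA'A'')\ge0$, because a product of characters has mean zero or one.

For $s\in[0,1]$, expand $\exp(-s\rho A'')=1-s\rho A''+\{1/2+o(1)\}(s\rho A'')^2$. This gives
$$\mathrm E_0\{(1+\rho A)(1+\rho A')\exp(-s\rho A'')\}\le1+\rho^2k\{1-2s+s^2/2+o(1)\}.$$
Moreover,
$$\mathbb I(\mathcal E_\pi)\le\prod_{\psi\in\pi\cap\pi'}\exp\Big\{s\tau L-s\rho\sum_i\psi(\mathbf X_i)\Big\}.$$
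Multiply over blocks and observations, and choose $s=(1-\sqrt{y'/r})_+$. We obtain
$$\mathrm E_0\{\mathcal L_\pi\mathcal L_{\pi'}\mathbb I(\mathcal E_\pi)\}\le q^{\{w+o(1)\}|\pi\cap\pi'|},\qquad w=2r-(\sqrt r-\sqrt{y'})_+^2 .$$
For independent $\pi$ and $\pi'$, the overlap is $\mathrm{Binomial}(M,1/H)$. Hence $\mathrm E_0\tilde{\mathcal L}^2\le\exp(Mq^{w+o(1)}/H)$.

It remains to check that $w+y_++y<1/2$ in the limit $y'\downarrow y_+$.

- If $y\le0$, the condition is $r<1/2-y$.
- If $0<y<r$, it is $(\sqrt r+\sqrt y)^2<1/2$.
- If $y\ge r$, it is $r+y<1/4$.

Each follows from $r<F(1/2,y)$. □

### A.2. Preliminary estimates

For $e=\{i,j\}$ and $f=\{i',j'\}$, direct calculation gives $\mathrm ES_{te}=\sqrt h\,\sigma_e$ and
$$\Gamma_{ef}=\mathrm E(Y_iY_jY_{i'}Y_{j'})-\sigma_e\sigma_f+\frac{\sigma_{ii'}\sigma_{jj'}+\sigma_{ij'}\sigma_{ji'}}{h-1}.\tag{A.1}$$
With bars denoting batch averages,
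$$S_{te}-\mathrm ES_{te}=\frac{h^{3/2}}{h-1}\big\{(\overline{Y_iY_j}-\sigma_e)-(\bar Y_i\bar Y_j-\sigma_e/h)\big\}.$$
By Bernstein's inequality, this variable has bounded sub-exponential norm.

The summands of $\hat\Gamma_{ef}$ therefore have tails at most $C\exp(-c\sqrt x)$. Truncate them at $CL^2$. Whp this changes none of them, and it changes their means by $O(1/q)$. Bernstein's inequality and a union bound then give, whp,
$$\max_{e,f}|\hat\Gamma_{ef}-\Gamma_{ef}|\le C\{(L/K_0)^{1/2}+L^3/K_0\}\le CL^{-3/2}=o(\eta).\tag{A.2}$$

From now on we condition on pilot batches satisfying (A.2). Write $c_{ef}=\mathrm{Cov}(W_{te},W_{tf})$. Then $c_{ee}=1+O(L^{-3/2})$, and $|c_{ef}|\le C\eta$ for unlinked pairs. Also
$$\mathrm EZ_e=\{1+o(1)\}\sqrt n\,\sigma_e/\sqrt{\theta_e}.$$

If some $|\mathrm EZ_e|$ exceeds $3\sqrt L$, the test rejects whp by Chebyshev's inequality. In the rest of this subsection and in A.3, we therefore assume
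$$\max_e|\mathrm EZ_e|\le3\sqrt L.\tag{A.3}$$

Let $\Omega$ be the event on which
$$\max_{t,e}|W_{te}|\le CL,\qquad\max_e\Big|K^{-1}\sum_tW_{te}^2-1\Big|\le L^{-1},\qquad\max_e|Z_e-\mathrm EZ_e|\le2\sqrt L .$$
The first two bounds hold whp by the argument for (A.2). For the third, use $\log\mathrm E\exp\{x(W_{te}-\mathrm EW_{te})\}\le c_{ee}x^2/2+C|x|^3$ at $x=\pm2\sqrt{L/K}$. It bounds the failure probability for each $e$ by $q^{-2+o(1)}$. So $\Omega$ holds whp.

On $\Omega$, all factors $1\pm\lambda W_{te}$ are $1+o(1)$. Expanding their logarithms gives
$$\Lambda_e(a)=\exp\{\sqrt{2aL}\,|Z_e|-aL+o(L)\}.\tag{A.4}$$

For complex $\zeta$ and real $x$, we have $|1+\zeta x|\le\exp(x\,\mathrm{Re}\,\zeta+|\zeta|^2x^2/2)$. Hence $|\prod_t(1+\zeta\lambda W_{te})|\le\exp(9L|\zeta|)$ on $\Omega$ when $|\zeta|\le1$. Cauchy's estimate on the circle $|\zeta|=k_0/L$ yields
$$|\Lambda_e(a)-Q_e(a)|\le k_0(L/k_0)^{k_0}\exp(9k_0)\le R.\tag{A.5}$$
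The last step holds because the middle term has logarithm $O(L\log\log\omega/\log\omega)$. In particular, $Q_e(a)\ge-R$ on $\Omega$.

Finally, let $z\in(0,1]$ and $\gamma=(2zL/K)^{1/2}$. With a fixed choice of sign for each $e$, put
$$\tilde W_{te}=\pm(W_{te}-\mathrm EW_{te}),\qquad H_e=\prod_t|1+\gamma\tilde W_{te}|.$$
For all real $u,v$ and $s\in[1/2,3/2]$,
$$|1+u|^s=1+su+s(s-1)u^2/2+O(|u|^3),$$
$$|(1+u)(1+v)|\le(1+u)(1+v)+8(|u|^3+|v|^3).$$
Since $K\gamma^3\to0$ and $L\eta\to0$, it follows that
$$\mathrm EH_e^s=\{1+o(1)\}q^{s(s-1)z},\qquad\mathrm E(H_eH_f)\le1+o(1)\ \text{ for unlinked }e,f.\tag{A.6}$$

### A.3. Three lemmas

Fix $g$ and $a$, and write $Q_e=Q_e(a)$ and $\nu_e=\mathrm EQ_e$. The sets below may depend on $P$ and on the pilot batches.

**Lemma 1.** *We have $0\le\nu_e\le q^5$. For any $A\subset E_g$,*
$$\mathrm{Var}\Big(\sum_{e\in A}Q_e\Big)\le CD_gq^{2a}\Big(R^2N_g+\sum_{e\in A}\nu_e^2\Big)+o(1)\Big(1+\sum_{e\in A}\nu_e\Big)^2 .$$

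*Proof.* Put $u_e=\mathrm EW_{te}$ and $v_e=K\lambda|u_e|$, so that $v_e\le5L$ by (A.3). Let
$$\phi(v)=\sum_{k\text{ even},\ k\ge k_0}v^k/k!.$$
The mean $\nu_e$ is the sum of $\binom Kk(\lambda u_e)^k$ over the same $k$. For $k\le L^2$ we have $\binom Kk=\{1-o(1)\}K^k/k!$, and larger $k$ contribute a vanishing fraction of $\phi(v_e)$. Thus $\phi(v_e)/2\le\nu_e\le\phi(v_e)\le q^5$.

Let $\bar U_{e,s}$ be $U_{e,s}$ computed from the centered variables $W_{te}-u_e$. Then
$$U_{e,k}=\sum_{s\le k}\binom{K-s}{k-s}u_e^{k-s}\bar U_{e,s},\qquad\mathrm E(\bar U_{e,s}\bar U_{f,s'})=\mathbb I(s=s')\binom Ksc_{ef}^s .$$
Consequently,
$$|\mathrm{Cov}(Q_e,Q_f)|\le\sum_{s\ge1}\frac{(2aL|c_{ef}|)^s}{s!}\phi^{(s)}(v_e)\phi^{(s)}(v_f).\tag{A.7}$$

*Linked pairs.* The argument for (A.5), applied to $\exp(v\zeta)$, gives $\cosh v-\phi(v)\le R$ for $0\le v\le5L$. Hence $\phi^{(s)}(v)\le\exp(v)\le2\{\phi(v)+R\}$. So (A.7) is at most $Cq^{2a}(\nu_e+R)(\nu_f+R)$. Each $e$ has at most $D_g$ links, which gives the first term of the lemma.

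*Unlinked pairs.* Put $\chi=3\omega^{1/4}$ and $v_0=k_0/\chi$. Then $\phi(v_0)\le2(3v_0/k_0)^{k_0}\le2/q$. We also have
$$\phi^{(s)}(v)\le\sum_{i\ge(k_0-s)_+}v^i/i!.$$
For $v\ge v_0$, a term with $i<k_0$ is at most $\chi^{k_0-i}\phi(v)$. The terms with $i\ge k_0$ sum to at most $3\phi(v)$, because each odd term is at most the sum of its two neighbors. By monotonicity of $\phi^{(s)}$, for every $v\ge0$,
$$\phi^{(s)}(v)\le5\chi^s\{\phi(v)+2/q\}.$$
Since $L\eta\chi^2=9\omega^{-1/2}\to0$, (A.7) is $o(1)(\nu_e+1/q)(\nu_f+1/q)$. Summing gives the second term. □

The next lemma shows that the unrestricted covariances cannot cancel the signal.

**Lemma 2.** *For any $A\subset E_g$, whp $\sum_{e\in A}Q_e\ge-2R^3B_g(a)$.*

*Proof.* If $D_gq^{2a}\ge N_g$, then $B_g(a)=N_g$, and the claim follows from $Q_e\ge-R$. So assume $D_gq^{2a}<N_g$. Then $D_gq^{2a}\le B_g(a)=(N_gD_g)^{1/2}q^a$.

Put $I=RD_gq^{2a}$ and prune $A$ as follows. Stop if no remaining $\nu_e$ exceeds one, or if at least $I$ remaining values are at least half the largest. Otherwise discard the values that are at least half the largest, and repeat.

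Each round halves the maximum, so there are at most $8L$ rounds. On $\Omega$, the discarded pairs contribute at least $-8LIR\ge-R^3B_g(a)$.

Let $A'$ be the remaining set, and put $\nu=\sum_{A'}\nu_e$. The stopping rule gives $\sum_{A'}\nu_e^2\le N_g+2\nu^2/I$. By Lemma 1,
$$\mathrm{Var}\Big(\sum_{A'}Q_e\Big)\le CR^2B_g(a)^2+o(1)(1+\nu)^2 .$$
The mean $\nu$ is nonnegative, so Chebyshev's inequality gives $\sum_{A'}Q_e\ge-R^2B_g(a)$ whp. □

**Lemma 3.** *Suppose $n\sigma_e^2/\theta_e\ge2rL$ on a nonempty set $A\subset E_g$. Fix $z\in[0,1)$. If $z>0$, suppose also that $|A|\ge D_gq^{z+c}$ for a fixed $c>0$. For every $\epsilon>0$, whp at least $|A|q^{-z-\epsilon}$ members of $A$ satisfy*
$$|Z_e|\ge(\sqrt r+\sqrt z-\epsilon)\sqrt{2L}.$$

*Proof.* For $z=0$, Chebyshev's and Markov's inequalities show that whp at least half the members of $A$ satisfy $|Z_e-\mathrm EZ_e|\le L^{1/4}$. This suffices.

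For $z>0$, define $\tilde W_{te}$ with the sign of $\sigma_e$. For a small $\epsilon'\in(0,c)$, put
$$H_e'=H_e\,\mathbb I(q^{z-\epsilon'}\le H_e\le q^{z+\epsilon'}).$$
By (A.6) with $s=1\pm u$, each omitted tail contributes at most $2q^{u^2z-u\epsilon'}$ to $\mathrm EH_e$. This vanishes for a small fixed $u>0$, so $\mathrm EH_e'=1+o(1)$.

We have $\mathrm E(H'_eH'_f)\le2q^{z+\epsilon'}$ for linked pairs, and $\mathrm E(H'_eH'_f)\le1+o(1)$ for unlinked pairs. Hence
$$\mathrm{Var}\Big(\sum_AH'_e\Big)\le2|A|D_gq^{z+\epsilon'}+o(|A|^2)=o(|A|^2).$$
So whp $\sum_AH'_e\ge|A|/2$, and at least $|A|q^{-z-\epsilon'}/2$ pairs have $H_e\ge q^{z-\epsilon'}$.

On $\Omega$, we have $\log H_e=\sqrt{2zL}\,K^{-1/2}\sum_t\tilde W_{te}-zL+o(L)$. Each of these pairs therefore satisfies
$$\mathrm{sign}(\sigma_e)(Z_e-\mathrm EZ_e)\ge\{\sqrt z-\epsilon'/(2\sqrt z)-o(1)\}\sqrt{2L}.$$
Add $|\mathrm EZ_e|\ge\{1-o(1)\}\sqrt{2rL}$ and take $\epsilon'$ small. □

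### A.4. Proofs of the remaining results

**Proof of Theorem 2.** Under $H_0$, (A.3) holds, and the maximum statistic does not reject on $\Omega$. All $\nu_e$ vanish, so Lemma 1 gives
$$P\{T_g(a)>R^2(N_gD_g)^{1/2}q^a\}\le CR^{-2}.$$
By (A.6) with $s=1$, we have $\mathrm E|\Lambda_e(a)|\le2$. Markov's inequality and (A.5) give
$$P\{T_g(a)>R^2N_g,\ \Omega\}\le CR^{-2}.$$
There are at most $2L$ choices of $(g,a)$, and $L/R^2\to0$. □

**Proof of Proposition 1.** We show that both bounds hold whenever (A.2) does. Put $\varsigma=\max_e|\sigma_e|$. Since $n\ge\omega^{10}L^5$, we have $\varsigma=o(\eta^2)$.

Let $e=\{i,j\}$ and $f=\{i',j'\}$ be distinct and linked. Each product of covariances in (A.1) then has an off-diagonal factor. Hence
$$|\mathrm E(Y_iY_jY_{i'}Y_{j'})|\ge\eta/2.\tag{A.8}$$

Arrange the four indices, with multiplicity, in the order for which (2.1) holds. Suppose two consecutive ones differ by at least $\ell$. Davydov's (1968) inequality bounds $|\mathrm{Cov}(V_1,V_2)|$ by $C\alpha^{1/2}\|V_1\|_4\|V_2\|_4$, where $\alpha$ is the strong mixing coefficient between $V_1$ and $V_2$. So the moment in (A.8) factorizes across the gap, with error $O(L^{-3/2})$. One factor is either the mean of a single $Y$ or an off-diagonal covariance. The moment is therefore $o(\eta)$, contradicting (A.8).

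Thus the four indices are within $3\ell$ of each other. This gives $N_2\le3p\ell$, and leaves at most $6\ell$ choices of $i'$ for a given $e$.

Fix $e$ and $i'$. Let $\mathcal J$ be the set of $j'$ satisfying (A.8), and let $s_{j'}$ be the sign of that moment. The Cauchy–Schwarz inequality gives the Bessel-type bound
$$\frac{\eta^2|\mathcal J|^2}4\le\mathrm E(Y_iY_jY_{i'})^2\ \mathrm E\Big(\sum_{j'\in\mathcal J}s_{j'}Y_{j'}\Big)^2\le C(|\mathcal J|+\varsigma|\mathcal J|^2).$$
Since $\varsigma=o(\eta^2)$, we get $|\mathcal J|\le C\eta^{-2}\le CL^{5/2}$. Hence $D_2\le\ell L^3$. □

**Proof of Theorem 3.** We may assume (A.2) and (A.3), so the bounds of Proposition 1 hold. One family $E_g$ contains a set $A$ of $\lceil m/2\rceil$ signals. Put
$$(x,\delta)=(1,0)\ \text{ if }g=1,\qquad(x,\delta)=(1/2,\,b/2)\ \text{ if }g=2,$$
and let $y=1-\beta-\delta$. In both cases $r>F(x,y)$, and
$$D_g\le q^{\delta+o(1)},\qquad|A|=q^{\delta+y+o(1)},\qquad B_g(a)\le q^{\delta+\min(x,\,x/2+a)+o(1)}.$$

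Take $z=0$ or $0<z<y$, and define
$$\Theta=y-z+2\sqrt a(\sqrt r+\sqrt z)-a .$$
Apply Lemma 3, (A.4) and (A.5) to $A$, and apply Lemma 2 to $E_g\setminus A$. For any $\epsilon>0$, whp
$$T_g(a)\ge q^{\delta+\Theta-3\epsilon-o(1)}-R|A|-2R^3B_g(a).$$
So (3.1) holds whp if $\Theta>y$ and $\Theta>\min(x,x/2+a)$. Rounding $a$ to the grid changes these exponents by $o(1)$. We choose $a$ and $z$ as follows.

- If $y\le0$, take $z=0$ and $a=x-y$. Then $a<\min(r,1)$, and $\Theta>y+a=x>y$.
- If $0<y\le x/4$, take $a=x$. As $z\uparrow y$, $\Theta$ tends to $2\sqrt x(\sqrt r+\sqrt y)-x$, which exceeds $x$ and hence $y$.
- If $y>x/4$, take $a=z$ with $(x/2-y)_+<a<\min(r,y)$. Then $\Theta=y+2\sqrt{ar}>y+2a>x/2+a$.

This proves the first claim.

For Gaussian laws, (A.3) and the Gaussian fourth moment formula make the moment in (A.8) equal to $o(\eta)$ whenever $e\ne f$. Thus $E_2$ is empty, and only the case $g=1$ occurs. □

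**Proof of Corollary 1.** Put $r=\mathrm{DB}(\beta)>0$. The function $F(1/2,\cdot)$ is continuous, and it is strictly decreasing where positive. It equals $r$ at
$$y_r=\begin{cases}1/4-r,&r\le1/8,\\ (\sqrt{1/2}-\sqrt r)^2,&1/8<r\le1/2,\\ 1/2-r,&r>1/2.\end{cases}$$
Hence $G(\beta,b)\le r$ if and only if $b\le2(1-\beta-y_r)$. Substituting $r=\beta-1/2$ for $\beta\le3/4$, and $r=(1-\sqrt{1-\beta})^2$ otherwise, gives $b_*(\beta)$. This function is nonincreasing up to $\beta=\sqrt2-1/2$, where it equals $3-2\sqrt2$, and increasing afterwards. □

## REFERENCES

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, **7**, 567–583.

Cai, T. and Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *The Annals of Statistics*, **39**, 1496–1525.

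Cai, T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, **19**, 2359–2388.

Chen, S. X., Qiu, Y. and Zhang, S. (2023). Sharp optimality for high-dimensional covariance testing under sparse signals. *The Annals of Statistics*, **51**, 1921–1945.

Chen, S. X., Zhang, L. X. and Zhong, P. S. (2010). Tests for high-dimensional covariance matrices. *Journal of the American Statistical Association*, **105**, 810–819.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, **13**, 691–696.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics*, **32**, 962–994.

Hall, P. and Jin, J. (2008). Properties of higher criticism under strong dependence. *The Annals of Statistics*, **36**, 381–402.

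He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *The Annals of Statistics*, **49**, 154–181.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, **6**, 47–69.

*Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima.* Preprint, arXiv:2612.46431.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Walther, G. (2013). The average likelihood ratio for large-scale multiple testing and detecting sparse mixtures. *IMS Collections*, **9**, 317–326.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society: Series B*, **86**, 1–27.
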